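# Exactly Feasible ε-Suboptimal Quadratic Programming in Subcubic Time, Uniformly in the Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast iterative methods for quadratic programming satisfy the constraints only approximately, unless their cost is allowed to depend on the right-hand side. We consider any feasible strictly convex quadratic program with $m$ inequalities and $O(m)$ variables, in unit-cost real arithmetic. We compute an exactly feasible point, with a dual certificate of relative suboptimality $\epsilon$, using $\tilde O(m\log(2m\kappa/\epsilon))$ rank-one updates and $\tilde O(m^{2.529}\log(2m\kappa/\epsilon))$ operations. Here $\kappa$ is a condition number of the matrices alone. The method is deterministic and needs no constraint qualification. For exact linear feasibility with logarithmic dependence on the circuit imbalance, it lowers the exponent of the dimension from about $3.37$ to $2.529$. For two-sided bounds on linearly independent rows, we also find the exact optimum in $\tilde O(\kappa m^{2.529})$ operations.

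*Keywords:* Quadratic programming, Suboptimality, Exact feasibility, Active set, Rank-one update

## 1. Introduction

A predictive controller solves quadratic programs whose matrices are fixed and whose right-hand side changes with the state. A small loss in cost is usually acceptable, but a violated constraint may not be. One therefore wants an exactly feasible, nearly optimal point, within a budget that is valid for every feasible right-hand side.

Iterative and analytical methods each meet part of this requirement. Dual gradient steps are cheap, but generally feasible only in the limit. Constraint tightening [2] needs an interior point, and active set identification [3] takes a time that depends on the instance. Enumeration of active sets [4] is exact but exponential. Dai, Bourdais and Guéguen [1] combine the two approaches: they solve equality constrained problems along a dual iteration and stop at a feasible point whose cost is close to a dual bound. They prove finite termination for tolerances above a threshold, without bounding the number of steps.

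Interior point methods compute approximate solutions in cubic time through rank-one updates [5, 6], and faster through fast matrix multiplication [7, 8, 9]. However, the accuracy at which such a solution can be rounded to a feasible one depends on the right-hand side. Tardos [10] removed this dependence for linear programs; see [11] for real matrices and [12, 13] for quadratic costs.

The best bound of this type known to us for finding a feasible point is due to Dadush, Natura and Végh [14]. They call an approximate solver a linear number of times. When rank and corank are proportional to $m$, this takes about $m^{\omega+1}\approx m^{3.37}$ operations times the logarithm of a condition number, where $\omega$ is the matrix multiplication exponent. Recent strongly polynomial algorithms need no condition number, but their exponents are much larger [15].

We show that exact feasibility does not require this linear overhead in the number of updates. There are three results.

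1. Every feasible strictly convex quadratic program can be solved to exact feasibility and certified relative suboptimality with a nearly linear number of rank-one updates. The dependence on conditioning and accuracy is nearly logarithmic, and there is none on the right-hand side (Theorem 1).
2. Given a bound $\chi$ on the circuit imbalance, exact linear feasibility takes $\tilde O(m^{2.529}\log(m\chi))$ operations (Theorem 2).
3. For two-sided bounds on independent rows, the exact optimum takes $\tilde O(\kappa m^{2.529})$ operations after preprocessing (Theorem 3).

The main idea is to replace the separate approximate solves by one path, along which the feasible set only grows, up to a nonnegative translation. A single barrier potential then pays for the work at all scales of the right-hand side together.

Several ingredients are borrowed. Proximity and variable elimination follow [10, 14]. Updating only the coordinates that have moved goes back to [5], and sharing a barrier potential across a monotone sequence of problems appears in dynamic flow algorithms [16]. Our count combines the "be the leader" argument [17] with Rademacher–Menshov dyadic chaining. The linear algebra is Sankowski's [18]. Theorem 3, the simplest of the three, uses a variant of the Lawson–Hanson method [19] and a count by magnitudes in the spirit of Zhang [20].

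Section 2 states the problem and the tools. Section 3 presents the tracking method. Section 4 proves Theorems 1 and 2. Section 5 treats exact optimality, and Section 6 concludes.

*Notation:* $\mathbf 1$ is the all-ones vector, $e_i$ is a unit vector, and $x^-=\max\{-x,0\}$. The space $\mathbb R^L$ consists of the vectors supported on $L$, and $\|y\|_R^2=y^TRy$. An operation is an exact real addition, subtraction, multiplication, division or comparison. The notation $\tilde O(X)$ means $O(X\log^cX)$ for an absolute constant $c$.

## 2. Problem statement and fundamentals

### 2.1. Problem statement and main result

Writing each equality as two inequalities, we put the problem of [1] in the form

$$
\mathcal J^*=\min_{y\in\mathbb R^n}\ \mathcal J(y)=\tfrac12\|y\|_R^2\qquad\text{s.t.}\quad Cy\le d, \tag{1}
$$

where $C$ has $m\ge2$ rows. Let $N=m+n$.

**Assumption 1.** $R$ is symmetric positive definite, $C\ne0$, and (1) is feasible.

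With $H=CR^{-1}C^T$, the dual function is

$$g(\lambda)=-\tfrac12\lambda^TH\lambda-d^T\lambda,\qquad\lambda\ge0 .$$

The Lagrangian minimizer $y(\lambda)=-R^{-1}C^T\lambda$ has slack $d+H\lambda$.

**Definition 1 (Certified solution).** A pair $(y,\lambda)$ is a certified $\epsilon$ solution if $Cy\le d$, $\lambda\ge0$ and $\mathcal J(y)\le(1+\epsilon)g(\lambda)$.

Such a pair satisfies $\mathcal J(y)-\mathcal J^*\le\epsilon\mathcal J^*$. This is the relative suboptimality used in the experiments of [1].

**Definition 2 (Condition number).** Let $\kappa=\max_I\|H\|\,\|H_{II}^{-1}\|$, where the maximum is over the nonsingular principal submatrices of $H$.

If $H$ is nonsingular, $\kappa$ is its usual condition number. If $C$ is integral with subdeterminants bounded by $D$ in absolute value, Cramer's rule gives $\kappa\le m^3nD^4\operatorname{cond}(R)$.

**Theorem 1.** *Under Assumption 1, let $0<\epsilon\le1$ and $\mathcal L=\log(2m\kappa/\epsilon)$. A deterministic algorithm, which need not know $\kappa$, finds a certified $\epsilon$ solution with $\tilde O(m\mathcal L)$ rank-one updates of linear systems of order $O(m)$. It uses*

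$$O(N^{2.38})+\tilde O(m^{2.529}\mathcal L)$$

*operations. With classical matrix multiplication it uses $O(N^3)+\tilde O(m^3\mathcal L)$ operations.*

### 2.2. Proximity

An *elementary vector* of a subspace $W\subseteq\mathbb R^m$ is a nonzero vector of $W$ with minimal support. The *circuit imbalance* $\chi(W)$ is the largest ratio of the absolute values of two nonzero entries of an elementary vector. Every $w\in W$ is a sum of elementary vectors that conform to the signs of $w$ [21]. The following facts are standard.

**Lemma 1.** *Let $\chi\ge\max\{1,\chi(W)\}$.*

*(a) If $x+W$ contains a nonnegative vector and $U$ is any index set, there is $w\in W$ with $(x+w)_U\ge0$ and $\|w\|_\infty\le\chi\|x_U^-\|_1$.*

*(b) If $W\cap\mathbb R^{L}=\{0\}$, $v\in\mathbb R^L$ and $v+z\in W$, then $\|v\|_\infty\le\chi\|z\|_1$.*

*(c) For $W=\operatorname{range}C=\operatorname{range}H$, we have $\chi(W)\le\sqrt\kappa$.*

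PROOF. (a) Choose $w\in W$ of least $\ell_1$ norm with $(x+w)_U\ge0$, and decompose it conformally. Each summand is positive at some $i\in U$ with $x_i+w_i=0$, since otherwise a small multiple of it could be subtracted. At such an index $w_i=x_i^-$. Bound each summand by $\chi$ times its entry there, and add.

(b) Every summand of $v+z$ has a nonzero entry outside $L$. Hence $\|v+z\|_\infty\le\chi\|z_{L^c}\|_1$, and the claim follows.

(c) Let $w$ be elementary with $w_i\neq0$. By minimality of its support, there is a row basis $I\ni i$ of $C$ such that $w$ vanishes on $I\setminus\{i\}$. Write row $j$ as $\alpha^TC_I$. Then $w_j=\alpha_iw_i$, and $\alpha^TH_{II}\alpha=H_{jj}$ gives $\|\alpha\|^2\le\kappa$. ■

### 2.3. Updating an analytical solution

Matrix products, inverses and row bases of order $m$ take $O(m^{2.38})$ operations [22, 23]. For $b=\lceil m^{0.5286}\rceil$, the product of an $m\times b$ and a $b\times m$ matrix takes $O(m^{2.0572})$ operations [23].

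Consider a nonsingular linear system of order $O(m)$ with $O(1)$ right-hand sides. An *update* changes $O(1)$ entries in one row of the matrix, keeping it nonsingular, or changes one entry of a right-hand side.

**Lemma 2** (cf. [18]). *After initialization in $O(m^{2.38})$ operations, each update and each request for the full solutions takes $O(m^{1.529})$ amortized operations. The classical bounds are $O(m^3)$ and $O(m^2)$.*

PROOF. Write the matrix as $A_0+XY^T$, where $X$ and $Y$ have at most $b$ columns, each with $O(1)$ nonzero entries. Store $A_0^{-1}$, its products with the right-hand sides, and $(I+Y^TA_0^{-1}X)^{-1}$. Bordering maintains these in $O(m+b^2)$ operations, and Woodbury's formula gives a solution in $O(mb)$.

After $b$ matrix updates, form the new inverse by the same formula and restart. This costs $O(m^{2.0572}/b)$ per update. For the classical bound take $b=1$. ■

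## 3. Single coordinate tracking method (SCTM)

In this section we follow a barrier path by solving quadratic models exactly, changing the model in one coordinate at a time.

For *anchors* $\rho\in\mathbb R^m_{>0}$, the quadratic Taylor model of $-\sum_i\ln r_i$ is

$$
Q_\rho(r)=\sum_i\left(-\ln\rho_i-\sigma_i+\tfrac12\sigma_i^2\right),\qquad\sigma_i=r_i/\rho_i-1 .
$$

A *state* consists of anchors $\rho$ and a closed proper convex function $f$. It determines the minimizer $r$ of $f+Q_\rho$, the value $Q=Q_\rho(r)$, and the multiplier $\lambda=-\nabla Q_\rho(r)$. These satisfy

$$
\lambda\in\partial f(r),\qquad r_i+\rho_i^2\lambda_i=2\rho_i,\qquad\lambda_ir_i=1-\sigma_i^2. \tag{2}
$$

The *deviation* of the state is $\|\sigma\|_\infty$. If it is less than $1$, then $r,\lambda>0$ and $\lambda^Tr\le m$.

A *move* varies $f$ along a parameter in such a way that, for fixed anchors, $r$ is continuous and piecewise affine. For an integer $\ell$ chosen below, put

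$$\delta=2^{-8}(\ell+2)^{-5},\qquad\Delta=(\ell+2)\delta .$$

---

**Algorithm 1** Single Coordinate Tracking Method (SCTM), for one move

Repeat until the move ends:

1. *Reset.* If $\|\sigma\|_\infty\ge\delta$, choose $i$ with the largest $|\sigma_i|$, set $\rho_i\leftarrow r_i$, and recompute $r$.
2. *Advance.* Otherwise, advance the parameter until $\|\sigma\|_\infty=\delta$ or the move ends.

---

An advance is a ratio test and may be arbitrarily long. A move ends only during an advance, possibly of length zero, and hence with deviation at most $\delta$. A *run* is a succession of moves.

**Lemma 3.** *(a) A reset of coordinate $i$ at deviation at most $\Delta$ leaves $|\sigma_i|\le\Delta^2$ and changes every other $\sigma_j$ by at most $\Delta^2$.*

*(b) Let two states $S,S'$ have deviation at most $\Delta$, with anchors differing in at most $k$ coordinates. Put $D(S,S')=\sum_i\min\{1,\ln^2(r_i/r_i')\}$. Then*

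$$
Q-Q'+\langle\lambda',r-r'\rangle\ \ge\ \tfrac18D(S,S')-k\Delta^3. \tag{3}
$$

*If the states have the same $f$, then $D(S,S')\le8k\Delta^3$.*

PROOF. (a) The new objective is $1$-strongly convex in the norm $\|(v_j/\rho_j)_j\|_2$ given by the new anchors. At the old minimizer it has the subgradient $-\sigma_i^2e_i/r_i$, whose dual norm is $\sigma_i^2$. So the minimizer moves by at most $\Delta^2$ in this norm.

(b) Split the left side of (3) by coordinates. A coordinate with unchanged anchor contributes $\frac12(\sigma_i-\sigma_i')^2\ge\frac18\ln^2(r_i/r_i')$.

For any other coordinate, put $z=r_i/r_i'$, $s=\sigma_i'^2$ and $\psi(z)=z-1-\ln z$. Since $\Delta\le1/10$, each of the two Taylor remainders is at most $0.4\Delta^3$. The contribution is therefore at least

$$\psi(z)-s(z-1)-0.8\Delta^3 .$$

We have $\psi(z)\ge\frac14\min\{1,\ln^2z\}$. Minimizing over $z$ also gives

$$\tfrac12\psi(z)-s(z-1)\ge s+\tfrac12\ln(1-2s)\ge-2\Delta^4\ge-0.2\Delta^3 .$$

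This proves (3). For equal $f$, add (3) to its counterpart with the states exchanged, and use $\langle\lambda-\lambda',r-r'\rangle\ge0$. ■

**Definition 3 (Budget).** A run has budget $B\ge m$ if the following holds on every initial part in which all deviations are at most $1/10$. Numbers $E$ can be attached to the states so that

$$
\langle\lambda',r-r'\rangle\le E-E',\qquad(Q+E)-(Q'+E')\le B, \tag{4}
$$

either whenever $S$ precedes $S'$, or whenever $S'$ precedes $S$.

**Proposition 1.** *Suppose a run starts with deviation at most $\delta$ and has budget $B$, where $2^{24}(\ell+2)^{12}B\le2^\ell$. Then its deviation never exceeds $\Delta$, and it makes at most $2^{23}(\ell+2)^{12}B$ resets.*

PROOF. Let $S_0$ be the initial state and $S_k$ the state just before the $k$-th reset. Assume inductively that $K<2^\ell$ and that all states up to $S_K$ have deviation at most $\Delta$.

*Step 1: counting trips.* A *trip* of coordinate $i$ is an index interval between whose end states $\ln r_i$ changes by at least $\delta/2$. Consider $T$ trips inside $[j,k]\subseteq[0,K]$, such that the trips of each coordinate have disjoint interiors.

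Each trip is a union of at most $2\ell$ dyadic intervals. By Cauchy–Schwarz, coordinate $i$ contributes a total of at least $\delta^2/(8\ell)$ to the values of $D$ on those intervals.

The dyadic intervals of one length inside $[j,k]$ are consecutive. By (3), (4) and telescoping, their values of $D$ sum to at most $8B+8(k-j)\Delta^3$. There are at most $\ell$ lengths. Hence

$$
T\le\frac{64\ell^2}{\delta^2}\left(B+(k-j)\Delta^3\right)\le2^{22}(\ell+2)^{12}B+\frac{k-j}4. \tag{5}
$$

If $f$ is constant on $[j,k]$, the last statement of Lemma 3 gives instead

$$T\le(k-j)/4. \tag{6}$$

*Step 2: counting resets.* Two consecutive resets of one coordinate delimit a trip. Thus (5) gives $K-m\le2^{22}(\ell+2)^{12}B+K/4$, and so

$$K\le2^{23}(\ell+2)^{12}B\le2^{\ell-1}.$$

*Step 3: bounding the deviation.* For an integer $h\ge1$, let $K_h$ count the states among $S_1,\dots,S_K$ with deviation greater than $h\delta$. Take a maximal block $S_j,\dots,S_k$ of such states. An advance ends with deviation at most $\delta$, so each of these states arises from its predecessor by a reset alone. Therefore $f$ is constant on $[j-1,k]$. Also, $S_{j-1}$ has deviation at most $h\delta$.

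Consider a reset in this block whose coordinate has $|\sigma_i|>(h+1)\delta$. It ends a trip. The trip starts at the previous reset of $i$ if that lies in $[j-1,k]$, and at $j-1$ otherwise. These trips have disjoint interiors for each coordinate. Summing (6) over the blocks gives $K_{h+1}\le K_h/4$.

It follows that $K_{\ell+1}=0$, so $S_K$ has deviation at most $(\ell+1)\delta$. By Lemma 3(a), the deviation after the $K$-th reset is at most $(\ell+1)\delta+\Delta^2\le\Delta$. Advances keep it at most $\delta$. Since $K+1<2^\ell$, the induction continues. ■

Thus $\ell=O(\log B)$ suffices, and a run with budget $B$ makes $\tilde O(B)$ resets.

## 4. Exactly feasible ε-suboptimal approach

We first find a nonnegative point of an affine space $d+W$. We then use this to repair an approximate solution of (1).

### 4.1. One path for all scales

Let $\chi\ge\max\{2,\chi(W)\}$, and put

$$\Lambda=16\chi m,\qquad M=\Lambda^{-3},\qquad\theta=\Lambda^{-4}.$$

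Note that $\chi m\theta\le M$. The case $d=0$ is trivial, so we scale $d$ to have $\|d\|_\infty=\theta/2$.

The algorithm keeps a set $L$ of *released* coordinates, its complement $U$, and the space $W_L=W+\mathbb R^L$. It applies SCTM to

$$f(r)=\mathbf 1^Tr\ \text{ on }\mathcal K,\qquad f(r)=+\infty\ \text{ elsewhere.}$$

Except during initialization and releases,

$$
\mathcal K=q+W_L,\qquad q=\theta\mathbf 1+td-c,
$$

where $t$ is a magnification and $c\ge0$ is slack that has been set aside. We write

$$x=r-\theta\mathbf 1+c\ \in\ td+W_L. \tag{7}$$

As long as $r>0$, we have $x\ge c-\theta\mathbf 1$.

---

**Algorithm 2** Exact Feasibility Algorithm (EFA)

Start with $\rho=q=\mathbf 1$ and $L=\emptyset$, so that $r=\mathbf 1$. Move $q$ linearly to $\theta\mathbf 1+d$. Set $t=1$, $a=c=0$ and $L_0=\emptyset$. Then repeat the following *stage*.

1. *Search.* Increase $t$ with $c$ fixed, ending the move when $x_i\ge2M$ for some $i\in U$. If an advance is unbounded, go to *Output*.
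2. *Set aside.* Let $G=\{i\in U:x_i\ge2M\}$, and set $a_i=(x_i-M)/t$ for $i\in G$. Increase $t$ to four times its value, with $dc_i/dt=a_i$ for $i\in G$ and the other $c_i$ fixed.
3. *Release.* Treat in turn each $i\in U$ with $c_i\ge2\Lambda$. If $e_i\notin W_L$, add $i$ to $L_0$ and track $\mathcal K=q+W_L+[-\tau,\tau]e_i$, increasing $\tau$ from $0$ until $r$ is also the minimizer for $\tau=\infty$. In either case, transfer $i$ from $U$ to $L$.

*Output.* Return the vector $x^*\in d+W$ that agrees with $a$ outside $L_0$.

---

By construction, $W_L=W\oplus\mathbb R^{L_0}$ (a direct sum). In an unbounded advance, $r$ is affine in $t$ and stays bounded. It is therefore constant, which means that $d\in W_L$.

### 4.2. Properties of EFA

In Lemmas 4–6, assume that $d+W$ contains a nonnegative vector.

**Lemma 4.** *While $r>0$, an index that enters $G$ belongs to $G$ in every stage until its release, and there are at most $2+4\log_2\Lambda$ such stages. Hence the number of executions of Step 2 and the sum of $|G|$ over them are both at most $m(2+4\log_2\Lambda)\le m\Lambda$.*

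PROOF. Step 2 adds $3(x_i-M)\ge3M$ to $c_i$. Once $c_i\ge3M$, we have $x_i\ge c_i-\theta\ge2M$, and the next addition is at least $3(c_i-2M)\ge c_i$. So $c_i$ at least doubles in every stage until it reaches $2\Lambda$. Finally, $G$ is never empty in Step 2. ■

The next lemma is the reason that the scales need not be paid for separately.

**Lemma 5.** *The initialization has budget $O(m\log\Lambda)$. All the stages together, regarded as one run, also have budget $O(m\log\Lambda)$. On any initial part with deviations at most $1/10$, we have $\|r\|_1\le2m$.*

PROOF. Consider such an initial part. We construct vectors $u\in\mathcal K$ with

$$
u\ge\tfrac\theta2\mathbf 1,\qquad\|u\|_1\le m,\qquad u'\ge u,\qquad\mathcal K+(u'-u)\subseteq\mathcal K'. \tag{8}
$$

During the stages, the prime denotes a later state. During initialization it denotes an earlier state, and $u=q$ satisfies (8).

For the stages, start from $u=\theta\mathbf 1+d$. By (7), $x$ agrees on $U$ with a vector of $td+W$, and $x\ge-\theta\mathbf 1$. Lemma 1(a) therefore supplies

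$$w\in W,\qquad(x+w)_U\ge0,\qquad\|w\|_\infty\le M. \tag{9}$$

In Step 1, increase $u$ at rate $d^+$, a nonnegative vector of least $\ell_1$ norm in $d+W_L$. Every new value of $t$ is reached in an advance with $x_U\le2M\mathbf 1$. There, (9) gives $t\|d^+\|_1\le3Mm$. So the step adds at most $3Mm$ to $\|u\|_1$, however large $t$ becomes.

At the start of Step 2, after $a$ is assigned, let $p$ equal $x-ta$ on $U$ and $0$ on $L$. By Lemma 4, $a$ vanishes on $U\setminus G$. Thus

$$
p\in t(d-a)+W_L,\qquad p_i=M\ \ (i\in G),\qquad-\theta\le p_i\le2M\ \ (i\in U). \tag{10}
$$

Let $p^+$ equal $p+w$ on $U$ and $0$ on $L$. By (9), its entries lie in $[0,3M]$. The step translates $\mathcal K$ by $3p^+$, and we translate $u$ with it. This adds at most $9Mm$ to $\|u\|_1$.

In Step 3, $\mathcal K$ grows and we keep $u$ fixed. By Lemma 4,

$$\|u\|_1\le\tfrac32\theta m+12Mm(m\Lambda+1)\le m,$$

so (8) holds.

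By (2), $\langle\lambda'-\mathbf 1,z-r'\rangle\le0$ for all $z\in\mathcal K'$. Taking $z=r+u'-u$ and using $\langle\lambda',u'-u\rangle\ge0$ gives

$$\langle\lambda',r-r'\rangle\le E-E',\qquad E=\mathbf 1^T(r-u).$$

Taking $z=u$ at a single state gives

$$\lambda^Tu+\|r\|_1\le\lambda^Tr+\|u\|_1\le2m .$$

Hence $\lambda_i\le4m/\theta$, and (2) yields $\theta/(5m)\le r_i\le2m$. Therefore $|Q+E|=O(m\log\Lambda)$. ■

Choose $\ell$ for this budget. Proposition 1 then shows that all deviations are at most $\Delta$, so Lemmas 4 and 5 apply throughout and EFA terminates. It remains to check the released coordinates, whose signs the path no longer controls.

**Lemma 6.** *The output is well defined and satisfies $0\le x^*\le\Lambda\mathbf 1$.*

PROOF. At termination $d\in W_L$, and $a_U=0$ by Lemma 4. Hence $d-a\in W\oplus\mathbb R^{L_0}$, so $x^*$ exists and is unique. If Step 2 never occurs, then $x^*=0$.

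Otherwise, let $t_j,a^j,p^j,r^j$ be the values in (10) at its $j$-th execution, for $j=1,\dots,J$. We have $t_1\ge1$ and $t_{j+1}\ge4t_j$.

If $i$ first enters $G$ in stage $j$, then $c_i=0$ there, so $0\le a_i^j\le r_i^j/t_j$. If $i$ belongs to $G$ in both stages $j$ and $j+1$, the intervening search has length zero and $t_{j+1}=4t_j$. In that case (7) gives

$$a_i^{j+1}-a_i^j=(r_i^{j+1}-r_i^j)/t_{j+1}.$$

The other entries of $a$ do not change. Since $\|r\|_1\le2m$,

$$\|a^1\|_1\le2m,\qquad\|a^{j+1}-a^j\|_1\le m/t_j. \tag{11}$$

By (10), there is a vector $v^j$, supported on the set $L_0$ as it stands at that moment, with

$$d-a^j-p^j/t_j-v^j\in W .$$

Extend this to $j=J+1$ by setting $a^{J+1}=a^J$, $p^{J+1}=0$, $t_{J+1}=4t_J$ and $v^{J+1}=x^*-a^J$. Subtract consecutive relations. Lemma 1(b), (11) and $\|p^j\|_1\le1$ give

$$\|v^{j+1}-v^j\|_\infty\le3\chi m/t_j. \tag{12}$$

Let $i\in L_0$ be released at the end of stage $j$. Then $v_i^j=0$, so summing (12) gives

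$$|v_i^{J+1}|\le4\chi m/t_j=\Lambda/(4t_j).$$

At the start of Step 2 of that stage, $c_i\le x_i+\theta=M+\theta+t_ja_i^j$. At the release, therefore,

$$2\Lambda\le c_i\le M+\theta+4t_ja_i^j .$$

Hence $a_i^J=a_i^j\ge\Lambda/(4t_j)$, and $x_i^*\ge0$. Outside $L_0$ we have $x^*_i=a_i^J\ge0$.

Finally, $v^1=0$, so (11) and (12) give $\|x^*\|_\infty\le4m+4\chi m\le\Lambda$. ■

**Theorem 2.** *Given a basis of $W\subseteq\mathbb R^m$, a bound $\chi\ge\max\{2,\chi(W)\}$ and any $d\in\mathbb R^m$, one can decide deterministically whether $d+W$ contains a nonnegative vector. If it does, one obtains such a vector with*

$$\|x^*\|_\infty\le2(16\chi m)^5\|d\|_\infty .$$

*This takes $\tilde O(m\log(m\chi))$ updates and $\tilde O(m^{2.529}\log(m\chi))$ operations.*

PROOF. Suppose the instance is feasible. Lemma 6 gives correctness and, after undoing the scaling, the norm bound. There are $O(m\log\Lambda)$ moves by Lemma 4, and $\tilde O(m\log\Lambda)$ resets by Lemma 5 and Proposition 1.

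Let $Z$ be the basis matrix and $\nu=\lambda-\mathbf 1$. The minimizer on $q+W_L$ solves

$$
\begin{gathered}
r_i+\rho_i^2\nu_i=2\rho_i-\rho_i^2,\qquad r-Z\xi-v=q,\qquad Z^T\nu=0,\\
\nu_i=0\ \ (i\in L_0),\qquad v_i=0\ \ (i\notin L_0).
\end{gathered}
$$

This square system is nonsingular. Indeed, its homogeneous version gives $\nu^Tr=0$, hence $\nu=r=0$, and then $\xi=0$ and $v=0$ because $W\cap\mathbb R^{L_0}=\{0\}$.

A reset or a completed release is $O(1)$ updates. The vector $q$ and its velocity are combinations of $\mathbf 1$, $d$, the value of $c$ at the start of the move, and $a_G$. By Lemma 4, these vectors undergo $O(m\log\Lambda)$ entry changes in total.

For a release, also solve with $e_i$ in place of $q$ and zero elsewhere on the right. This response has $r=0$ exactly when $e_i\in W_L$. Otherwise it determines the optimal shift along $e_i$, namely the one that makes $\nu_i=0$, and we clip that shift to $[-\tau,\tau]$.

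Each reset or advance thus needs $O(1)$ requests and $O(m)$ further operations. Lemma 2 gives the total.

On an arbitrary input, stop if this operation bound is exceeded or the deviation exceeds $1/10$, and check any output. A failure proves infeasibility. ■

### 4.3. Certified ε solutions

If $d\ge0$, the pair $(0,0)$ solves (1). Otherwise, scale $R$ and $d$ so that $\operatorname{tr}H=1$ and $\|d^-\|_\infty=1$. This changes neither $\kappa$ nor relative suboptimality. For now, assume that $\kappa$, or an upper bound used in its place, is known. Put

$$
P=\kappa m^2,\qquad\chi=2\kappa,\qquad\Lambda=16\chi m,\qquad\eta=\epsilon\Lambda^{-9},\qquad\Theta=1+Pm/\delta .
$$

We first note that

$$1\le2\mathcal J^*\le P. \tag{13}$$

The lower bound follows from $\|Cy\|_2\le\|y\|_R$. For the upper bound, take an optimal multiplier $\lambda^*$ supported on independent rows. Since $\|H\|\ge1/m$,

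$$
\|\lambda^*\|_1^2/P\le\lambda^{*T}H\lambda^*=2\mathcal J^*=-d^T\lambda^*\le\|\lambda^*\|_1 .
$$

We apply SCTM to

$$f(r)=\min\{\mathcal J(y):q-Cy=r\},\qquad q=s(d+\tau\mathbf 1).$$

Here $\lambda\in\partial f(r)$ means $r=q+H\lambda$, and then $f(r)=\frac12\lambda^TH\lambda$. By (2), a state is computed from

$$\left(H+\operatorname{diag}(\rho)^2\right)\lambda=2\rho-q. \tag{14}$$

---

**Algorithm 3** Certified Suboptimal Algorithm (CSA)

1. Start with $s=1/P$, $\tau=\Theta$ and $\rho=q$. Decrease $\tau$ to $\eta$.
2. Double $s$ repeatedly, one move per doubling, until $s\ge8m/\epsilon$.
3. Put $\hat\lambda=\lambda/s$, $\hat x=d+H\hat\lambda$ and $d'=\min\{\hat x,\chi m\eta\mathbf 1\}$.
4. Apply EFA to $d'$ and $W=\operatorname{range}H$, obtaining $x'$.
5. Solve $H\mu=x'-d'$, and return $(y(\hat\lambda+\mu),\hat\lambda)$.

---

**Lemma 7.** *Step 1 starts with deviation at most $\delta$ and has budget $O(m(\mathcal L+\log\ell))$. Each doubling in Step 2 has budget $10m$.*

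PROOF. Since $\|H\|\le1$, the function $f$ is $1$-strongly convex, and its minimizer is $q$. Initially $\rho=q\ge(m/\delta)\mathbf 1$, so $\|r-\rho\|_2\le\|(1/\rho_i)_i\|_2\le\delta$. This bounds the initial deviation.

Let $\mathcal J_\tau^*\le\mathcal J^*$ be the optimal value for the right-hand side $d+\tau\mathbf 1$. A state with deviation at most $1/10$ is primal and dual feasible for the right-hand side $q$, with gap $\lambda^Tr\le m$. Hence

$$F:=f(r)-s^2\mathcal J_\tau^*\in[0,m]. \tag{15}$$

*Step 1.* By (13) and (15), $0\le f(r)\le m+1$. For $\tau\le\tau'$, apply the subgradient inequality of the primed state at $r+s(\tau'-\tau)\mathbf 1$. This gives the first part of (4), in reversed time, with $E=f(r)$.

Let $y^*$ be the optimizer of (1). The vector $z=q-sCy^*$ satisfies $z\ge s\eta\mathbf 1$ and $f(z)\le1$. The subgradient inequality gives $\lambda^Tz\le m+1$, so $r_i\ge s\eta/(3m)$. Also $\|r-q\|_2\le\sqrt{2f(r)}\le2m$. Treating the cases $sd_i\ge4m$ and $sd_i<4m$ separately, we obtain

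$$|\ln r_i-\ln(2+d_i)|=O(\log(mP\Theta/\eta))=O(\mathcal L+\log\ell).$$

The terms $\ln(2+d_i)$ cancel in differences of $Q$, which gives the budget.

*Step 2.* Consider a doubling that starts at $s_0$. For two of its states put $\gamma=s'/s$. Homogeneity and the subgradient inequality give

$$\langle\lambda',\gamma r-r'\rangle\le\gamma^2F-F'. \tag{16}$$

For $\gamma\ge1$, this implies the first part of (4) with $E=F-ms^2/s_0^2$, and $E-E'\le4m$.

Exchanging the states in (16) gives $\lambda^Tr'\le4m$, and so $\sum_ir_i'/r_i\le5m$. Hence $Q-Q'\le\sum_i\ln(r_i'/r_i)+m\le6m$. ■

PROOF OF THEOREM 1. Take $\ell$ to be a sufficiently large constant multiple of $\log(m\mathcal L)$. There are $O(\mathcal L)$ doublings. By Lemma 7 and Proposition 1, Steps 1 and 2 make $\tilde O(m\mathcal L)$ resets, each consisting of two updates of (14). With $\hat y=y(\hat\lambda)$, they end with

$$
\hat\lambda>0,\qquad\hat x\ge-\eta\mathbf 1,\qquad\mathcal J(\hat y)-g(\hat\lambda)=\hat\lambda^T\hat x\le m/s^2\le\epsilon/8 .
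$$

By Lemma 1(a) and (c), a correction in $W$ of maximum norm at most $\chi m\eta$ makes $\hat x$ nonnegative. The same correction makes $d'$ nonnegative. So Theorem 2 applies in Step 4 and gives $\|x'-d'\|_\infty\le\Lambda^6\eta$.

The returned point $y$ has slack $\hat x+x'-d'\ge x'\ge0$. It is therefore exactly feasible.

For a row basis $I$ of $C$,

$$\|y-\hat y\|_R^2=(x'-d')_I^TH_{II}^{-1}(x'-d')_I\le P\Lambda^{12}\eta^2\le\Lambda^{14}\eta^2 .$$

Also $\|\hat y\|_R^2\le P+1\le\Lambda^2$. Thus

$$\mathcal J(y)-\mathcal J(\hat y)\le\Lambda^8\eta+\tfrac12\Lambda^{14}\eta^2\le\epsilon/8,$$

and $\mathcal J(y)-g(\hat\lambda)\le\epsilon/4$. Since $\mathcal J(y)\ge1/2$ by (13), we have $g(\hat\lambda)\ge1/4$. So the pair satisfies Definition 1.

Forming $H$ takes $O(N^{2.38})$ operations. Lemma 2 and Theorem 2 bound the rest.

If $\kappa$ is unknown, try the bounds $(2m/\epsilon)^{2^j}$ for $j=0,1,\dots$ Abort a trial when it exceeds its operation bound or its deviation exceeds $1/10$. Test each output against Definition 1, which needs only $H$ and $d$. The first valid bound succeeds, and the trial costs are dominated by a geometric series. ■

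**Remark 1.** Neither an interior point, linear independence of the active constraints, nor strict complementarity was used. The bound holds on the whole set of feasible right-hand sides, including its boundary. For totally unimodular $C$ and polynomially bounded $\operatorname{cond}(R)$, it is $\tilde O(N^{2.529}\log(2/\epsilon))$.

## 5. Optimal active set identification

We now take $\epsilon=0$, under a stronger assumption and with linear dependence on $\kappa$. Consider

$$\min\ \tfrac12\|y\|_R^2\qquad\text{s.t.}\quad\underline d\le Cy\le\bar d, \tag{17}$$

where $R$ is positive definite, $C$ has $m$ independent rows, and each interval $[\underline d_i,\bar d_i]$ is a nonempty closed real interval. Boxes, one-sided bounds and equalities are allowed. Here $\kappa=\operatorname{cond}(H)$. The dual problem minimizes

$$\varphi(\mu)=\tfrac12\mu^TH\mu+\sum_i\sup_{\zeta\in[\underline d_i,\bar d_i]}\zeta\mu_i ,$$

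and its unique minimizer $\mu^*$ gives $y^*=y(\mu^*)$.

---

**Algorithm 4** Greedy identification

Start with $\mu=0$ and repeat the following *round*.

1. Put $z=-H\mu$. Let $v=\max_i\operatorname{dist}(z_i,[\underline d_i,\bar d_i])$. If $v=0$, return $y(\mu)$.
2. Minimize $\varphi$ along a coordinate that attains $v$.
3. Compute $\tilde\mu$, supported within the support of $\mu$, such that $(-H\tilde\mu)_i$ equals $\bar d_i$ where $\mu_i>0$ and $\underline d_i$ where $\mu_i<0$. Move $\mu$ towards $\tilde\mu$. If a nonzero coordinate reaches zero first, stop there and repeat Step 3.

---

**Theorem 3.** *Algorithm 4 solves (17) exactly. If $\mu^*$ has $k$ nonzero entries, it uses $O(\kappa k\log(m\kappa))$ updates, for arbitrary bounds $\underline d,\bar d$. Its total cost is $O(N^{2.38}+\kappa k\,m^{1.529}\log(m\kappa))$.*

PROOF. For the analysis, scale the eigenvalues of $H$ to lie in $[1,\kappa]$. At the start of a round, let $I$ be the support of $\mu$ and $\gamma=\varphi(\mu)-\varphi(\mu^*)$. There is a subgradient at $\mu$ that vanishes on $I$ and has maximum norm $v$. So $v=0$ implies optimality, and in general

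$$
\gamma\le v\sum_{i\notin I}|\mu_i^*|,\qquad\sum_{i\notin I}|\mu_i^*|^2\le\|\mu-\mu^*\|_2^2\le2\gamma. \tag{18}
$$

Step 2 decreases $\varphi$ by at least $v^2/(2\kappa)$, and Step 3 does not increase it. In particular, $v\le\sqrt{2\kappa\gamma}$.

For each integer $j$, let $k_j$ count the indices with

$$2^{j/2}/(4m\kappa)\le|\mu_i^*|\le2^{(j+1)/2}.$$

Suppose $2^{j-1}<\gamma\le2^j$. By (18), no index outside $I$ lies above this range. The indices below it contribute at most $\gamma/2$ to the right side of the first inequality in (18). Cauchy–Schwarz then gives $\gamma/2\le v\sqrt{2k_j\gamma}$.

Thus $k_j\ge1$, and the round decreases $\gamma$ by at least $\gamma/(16\kappa k_j)$. Only $O(\kappa k_j)$ rounds start in this range of $\gamma$. Each nonzero entry of $\mu^*$ is counted for $O(\log(m\kappa))$ values of $j$, which bounds the number of rounds.

Each round adds one index, so there are no more removals than rounds. Step 3 solves $z+H\tilde\mu=0$ with either $z_i$ or $\tilde\mu_i$ prescribed for each $i$. An addition or removal is $O(1)$ updates of this nonsingular system, and Lemma 2 applies. ■

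## 6. Conclusion

For every feasible strictly convex quadratic program, an exactly feasible point with certified relative suboptimality can be computed with $\tilde O(m\log(2m\kappa/\epsilon))$ rank-one updates, whatever the right-hand side. With classical linear algebra, this is the cost of one dense analytical solve, up to logarithmic factors in $m$, $\kappa$ and $1/\epsilon$. With fast matrix multiplication, it is subcubic in the dimension.

These are operation counts for centralized algorithms in exact arithmetic. The constants in Proposition 1 are large, and we make no claim about bit length, rounding errors or practical speed. We also do not obtain the exact optimum in subcubic time with logarithmic dependence on $\kappa$. That question, and whether the exponent $2.529$ can be lowered to $\omega$, are left for future work.
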